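# The Price of Filtering in Federated Domain Adaptation: Tight Lower Bounds for Gradient Projection in a Gaussian Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated Gradient Projection (FedGP) discards source gradients that conflict with the target client's empirical gradient. Its gradient-estimation error suggests that it should outperform FedDA, a plain convex combination of gradients. We determine how much any choice of FedGP's weights can achieve in a Gaussian location model with exact source gradients and at most two Hessian eigenvalues. Let $m$ be the dimension, $n$ the target sample size, $\kappa$ the condition number, and $d^2$ a bound on the source-only risk. Allow arbitrary weights, arbitrary stopping, and any step sizes up to the inverse smoothness constant. In the worst case over instances and starting points, the best expected risk is
$$\Theta\big(\min\{m/n,\ \kappa(d^2+1/n)\}\big),$$
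whereas auto-weighted FedDA attains $O(d^2+1/n)$. The lower bound holds even if an oracle that knows the true parameter makes every choice. It covers a class of filtering rules whose steps do not overshoot. When $\kappa\gg m\gg1$ and the initialization is Gaussian with variance in an explicit range, even a source identical to the target improves on target-only training by at most a factor $2+o(1)$. We also treat warm starts for an isotropic target. If the initial error lies in directions that the sources do not see, then every filtered iterate is at least as bad as a corresponding iterate of target-only fine-tuning.

## 1 Introduction

In Federated Domain Adaptation (FDA), a client with few samples trains a model with help from clients whose distributions may differ from its own. Jiang, Zhang and Koyejo [1] study two ways for the server to combine their gradients. FedDA mixes the target gradient with the source gradients. FedGP mixes it with its projections onto the source gradients, and drops any source whose inner product with it is negative.

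The two rules are compared in [1] through the *Delta error*, the mean squared distance between the aggregate and the true target gradient. Projection divides isotropic noise variance by the dimension $m$, so this comparison usually favors FedGP. Minimizing the Delta error also yields an auto-weighting scheme.

However, the Delta error is evaluated at parameters drawn independently of the target sample. Training visits parameters that depend on that sample, and there the filter can mistake a correct source for a harmful one. One might hope to repair this with better weights, smaller steps, or early stopping. We therefore ask:

<p align="center"><i>How good is the best model that a filtering rule can reach, under any tuning?</i></p>

We answer this by bounding the risk of the entire set of reachable models. The obstruction is geometric. For an isotropic quadratic loss, the source and empirical target gradients conflict exactly inside the ball whose diameter joins their two minimizers. The useful compromises between those minimizers lie in this ball, where a filtering rule can follow only the target gradient. If some other direction still needs training, the rule fits the target noise while training it.

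**Summary of Contributions.** Our results concern Gaussian targets, exact source gradients, and the filtered steps of Definition 2.2.

- We prove a lower bound of order $\min\{m/n,\kappa(d^2+1/n)\}$ on the worst-case risk of all filtered sequences (Theorem 3.1). An explicit FedGP schedule matches it up to a constant (Theorem 4.1).
- For $\kappa\gg m\gg 1$ and a range of starting points, a perfect source can at best halve the target-only risk asymptotically. A source with risk $(\log m)/n$ can give no asymptotic gain at all (Theorem 3.2 and Corollary 3.3).
- On these instances, auto-weighted FedDA has risk $O(d^2+1/n)$ (Proposition 4.3). With a perfect source it beats every weighting of FedGP by a factor $\Omega(m)$.
- For an isotropic target and a warm start whose error is invisible to the sources, fine-tuning dominates filtering on every sample (Theorem 3.4). This gives an $\Omega(m)$ separation from FedDA in squared gradient norm, the criterion of the convergence theorem in [1].

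## 2 The Problem of Tuning a Filtered Aggregation Rule

**Notation.** The parameter is $\theta\in\mathbb R^m$, with $m\ge3$. We write $g_T$ for the population target gradient, $\widehat g$ for the empirical gradient of $n$ i.i.d. target samples, and $g_{S_1},\dots,g_{S_N}$ for the source gradients. As in the theory of [1], source gradients are exact and the same target sample is used in every round. Let $\|u\|_H^2=u^\top Hu$, and let $\Phi$ be the standard normal distribution function. We write $a\ll b$ when $a/b\to0$ as $m\to\infty$.

For weights $\beta_i\in[0,1]$, the two aggregates are
$$
\mathrm{FedDA}=\frac1N\sum_{i=1}^N\big((1-\beta_i)\widehat g+\beta_i g_{S_i}\big),\qquad
\mathrm{FedGP}=\frac1N\sum_{i=1}^N\big((1-\beta_i)\widehat g+\beta_i\Pi_i\big).
$$
Here $\Pi_i=\langle\widehat g,g_{S_i}\rangle_+\,g_{S_i}/\|g_{S_i}\|^2$, with $\Pi_i=0$ if $g_{S_i}=0$. A round subtracts $\mu$ times the aggregate from $\theta$.

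For a distribution $\pi$ on parameters, draw $\theta\sim\pi$ independently of the sample. The Delta error of a rule is $\Delta^2=\mathbb E\|\mathrm{Aggr}(\theta)-g_T(\theta)\|^2$. Its values for the target-only and source-only rules are denoted $\sigma_\pi^2$ and $d_\pi^2$.

**Definition 2.1 (Gaussian model).** Let $\kappa\ge1$, $\lambda=1/\kappa$ and $H=\operatorname{diag}(1,\dots,1,\lambda)$. The loss is $\ell(\theta,z)=\frac12\|\theta-z\|_H^2$. The target distribution is $\mathcal N(\theta^*,H^{-1})$. Every source has distribution $\mathcal N(s,H^{-1})$, where $\|s-\theta^*\|_H\le d$. The *risk* is twice the excess target loss:
$$R(\theta)=\|\theta-\theta^*\|_H^2.$$

If $x$ is the target sample mean, then
$$g_T(\theta)=H(\theta-\theta^*),\qquad \widehat g(\theta)=H(\theta-x),\qquad g_S(\theta)=H(\theta-s).$$
Target-only training converges to $x$, with $\mathbb ER(x)=m/n$. Source-only training has limiting risk at most $d^2$. For every $\pi$, we have $\sigma_\pi^2=\operatorname{tr}(H)/n$ and $d_\pi\le d$.

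**Definition 2.2 (Filtered sequence).** A sequence is *filtered* if
$$\theta^{t+1}=\theta^t-b_t\,\widehat g(\theta^t)-v_t,$$
where $b_t\in[0,1]$, the vector $v_t$ is a nonnegative combination of the source gradients at $\theta^t$, and
$$\|v_t\|^2\le(1-b_t)\langle v_t,\widehat g(\theta^t)\rangle.\tag{1}$$
Given the sample and $\theta^0$, let $R_{\rm fil}$ be the infimum of $R(\theta^t)$ over all filtered sequences and all $t\ge0$.

Condition (1) requires the source contribution to agree with the target gradient. It also prevents overshooting: $v_t$ is no longer than the projection of $(1-b_t)\widehat g$ onto its direction.

**Lemma 2.3.** *FedGP generates a filtered sequence for all weights $\beta_i^t\in[0,1]$ and all step sizes $\mu_t\in[0,1]$.*

The smoothness constant in our model is $1$, so this range includes the step sizes allowed by [1, Theorem 3.3]. The infimum defining $R_{\rm fil}$ is taken after the sample is drawn. A lower bound on it therefore applies to weights and stopping rules that use memory, extra validation data, or $\theta^*$ itself.

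### 2.1 Related Work

**Filtering by gradient agreement.** Du et al. [2] discard auxiliary gradients with negative cosine similarity to the main gradient. FLTrust [3] applies such a test against a trusted dataset. Both satisfy Definition 2.2 if their steps are shortened whenever (1) would fail. Du et al. prove convergence to critical points of the main loss. Their descent argument also shows that FedGP with fixed $\beta<1$ can be stationary only where $\widehat g=0$. That leaves open what early stopping or weights reaching $1$ can achieve. Our bounds cover both possibilities.

**Useful conflicts and nonlinear aggregation.** Du et al. observed experimentally that filtering can underperform simple addition when the teacher is perfect. The ForkMerge study [4] found that conflicting gradients can act as a regularizer. This intuition is theirs, and our contribution is a tight bound on the cost of discarding such gradients. Boudou et al. [5] prove that only positively affine aggregation always preserves monotonicity, with consequences for convergence and stability. We instead bound the statistical error of the best iterate, over all time-varying choices in a class of rules.

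**Statistical limits of collaboration.** Weighted gradient averaging is analyzed in [6, 7], and the cost of adapting to unknown source biases in [8]. The obstruction here is algorithmic, since it persists when the entire instance is known. Our FedDA benchmark is a version of the James–Stein estimator [9], and its analysis is standard. We know of no earlier risk lower bound covering all adaptive weightings of FedGP.

## 3 Lower Bounds for All Weights and Stopping Times

**Additional Notation and Setting.** Translate $s$ to the origin and write
$$\theta=(w,\ y/\sqrt\lambda),\qquad w\in\mathbb R^{m-1},\ y\in\mathbb R.$$
Then $\|\theta\|_H^2=\|w\|^2+y^2$. We call $w$ the fast block and $y$ the slow coordinate. For a unit vector $\omega\in\mathbb R^{m-1}$, consider
$$s=0,\qquad \theta^*=(d\omega,0),\qquad \theta^0=(r\omega,\ y_0/\sqrt\lambda).\tag{2}$$
All proofs are in Appendix A.

**Theorem 3.1 (Finite-sample lower bound).** *Let $m\ge3$, $n\ge1$, $\kappa\ge1$ and $d\ge0$. Put $\rho=(d+n^{-1/2})/5$. In instance (2), take $y_0=\sqrt\kappa\,\rho$ and any $r\in[\rho,e^\kappa\rho]$. With probability at least $1/160$,*
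$$R_{\rm fil}\ \ge\ \frac1{3000}\min\Big\{\frac mn,\ \kappa\Big(d^2+\frac1n\Big)\Big\}.$$

**Interpretation.** The source-only risk is $d^2$. Filtering multiplies it by the condition number and adds a term of order $\kappa/n$, until the target-only level is reached. We have not optimized the constants. In high dimension they improve substantially.

**Theorem 3.2 (Loss of the transfer gain).** *Let $m\to\infty$, with all parameters of (2) allowed to depend on $m$. Put $\rho=|y_0|\sqrt{2/\kappa}$, and suppose that*
$$\frac mn\ll y_0^2\ll\frac\kappa n,\qquad \rho\le r\le e^\kappa\rho.$$
*For every fixed $\varepsilon\in(0,1)$,*
$$\Pr\Big(R_{\rm fil}\ge(1-\varepsilon)\frac mn\Big)\ \ge\ \Phi(d\sqrt n)-o(1).$$
*Consequently, $\mathbb ER_{\rm fil}\ge(\Phi(d\sqrt n)-o(1))\,m/n$.*

**Interpretation.** Take $d^2=(\log m)/n$. The source alone is then better than the target sample by a factor $m/\log m$. Nevertheless, with probability tending to one, no filtered sequence ever gets a fixed fraction below the target-only risk $m/n$.

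With a perfect source, the starting point need not be specially placed.

**Corollary 3.3 (Perfect source, random initialization).** *In the Gaussian model, let the source and target distributions be identical. Draw $\theta^0\sim\mathcal N(0,\nu^2I)$ independently of the sample. If $\|\theta^*\|\le\nu$ and $\kappa m\ll n\nu^2\ll\kappa^2$, then*
$$\mathbb ER_{\rm fil}\ge\Big(\frac12-o(1)\Big)\frac mn.$$

These results concern excess loss, and the separation they give requires ill-conditioning. They do not apply to a run that starts at $s$ and stays there. The next theorem treats a warm start with a perfectly conditioned target. In exchange, it assumes that the sources lack information about some directions.

**Theorem 3.4 (Fine-tuning dominates filtering).** *Let the target be as in Definition 2.1 with $\kappa=1$, so that $R(\theta)=\|g_T(\theta)\|^2$. Allow any number of sources with arbitrary differentiable losses whose gradients are everywhere orthogonal to a subspace $V$. Suppose that $\theta^0-\theta^*\in V$.*

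*Given a filtered sequence, let $\phi^t$ be target-only gradient descent from $\theta^0$ with step sizes $b_t$. For every sample and every $t$,*
$$R(\theta^t)\ge R(\phi^t).$$
*If moreover $\dim V=1$ and $\|\theta^0-\theta^*\|^2\gg m/n$, then for every fixed $\varepsilon>0$ we have $R_{\rm fil}\ge(1-\varepsilon)m/n$ with probability tending to one.*

**Interpretation.** Suppose that the source matches the target except that one coordinate is unobserved. Then $V$ is that coordinate axis and $g_S(\theta)=P_{V^\perp}(\theta-\theta^*)$. The permitted starting points are exactly the source minimizers.

On this instance, FedDA with fixed $\beta<1$ and a constant step size in $(0,1]$ converges to
$$\theta^*+(1-\beta)P_{V^\perp}(x-\theta^*)+P_V(x-\theta^*).$$
For $\beta=1-m^{-1/2}$, its expected risk is at most $2/n$. If the missing coordinate starts far away, a filtered rule cannot learn it without fitting almost all the noise in the other $m-1$ coordinates.

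## 4 Methods: A Matching FedGP Schedule and a Comparison with FedDA

### 4.1 The Best Rate for FedGP

In the Gaussian model, consider the following schedule. Set every weight to $1$. While $g_S\ne0$ and $\langle g_S,\widehat g\rangle\ge\|g_S\|^2/2$, take a FedGP step of size
$$\mu_t=\frac{\|g_S\|^2}{2\langle g_S,\widehat g\rangle}\le1.\tag{3}$$
Otherwise stop. The schedule uses only gradients available to the server. Let $\theta^\infty$ be its last iterate, or its limit if it never stops.

**Theorem 4.1 (Matching upper bound).** *In the Gaussian model, from every deterministic starting point,*
$$\mathbb ER(\theta^\infty)\le18\kappa(d^2+1/n).$$
*Hence, in the worst case over $\theta^*$, $s$ and $\theta^0$, both $\mathbb ER_{\rm fil}$ and the expected risk of the best FedGP schedule with step sizes in $[0,1]$ are*
$$\Theta\Big(\min\Big\{\frac mn,\ \kappa\Big(d^2+\frac1n\Big)\Big\}\Big).$$
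*The constants are universal. The rate is attained by choosing between (3) and target-only training using only $m,n,\kappa,d$.*

### 4.2 The Delta Error and Auto-weighted FedDA

FedGP estimates gradients accurately on our instances. The next bound is an elementary counterpart of the approximation in [1, Theorem 4.4].

**Proposition 4.2.** *For the target of Definition 2.1, any common source gradient, any common fixed weight $\beta$, and every $\pi$,*
$$\Delta_{\rm FedGP}\le(1-\beta)\sigma_\pi+\beta\big(d_\pi+n^{-1/2}\big).$$

We now specialize the auto-weighting of [1, Appendix A.5] to FedDA. Split the sample into $B\ge2$ equal batches, with gradients $\widehat g^{\,j}$ evaluated at the current parameter. The variance and distance estimators simplify to
$$\widehat\sigma^2=\frac1{B(B-1)}\sum_{j=1}^B\|\widehat g^{\,j}-\widehat g\|^2,\qquad \widehat d^{\,2}=\|g_S-\widehat g\|^2-\widehat\sigma^2.$$
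After clipping to $[0,1]$, the weight is $\widehat\beta=\min\{1,\widehat\sigma^2/\|g_S-\widehat g\|^2\}$.

**Proposition 4.3.** *In the Gaussian model, FedDA with weight $\widehat\beta$ and any constant step size in $(0,1]$ converges from every starting point. Its limit has expected risk at most $65(d^2+1/n)$.*

**Interpretation.** In Corollary 3.3, FedGP with $\beta=1$ has Delta error at most $1/n$ for every $\pi$. Yet every weighting has expected risk at least $(1/2-o(1))m/n$, while auto-weighted FedDA has risk at most $65/n$.

The missing-coordinate example shows the same gap in gradient norm. Take $\beta=1-m^{-1/2}$ and a constant step size in $(0,1]$. FedGP then converges to $x$ (Appendix A.5). If $\pi$ is the law of this limit, then $d_\pi^2=1/n$, so $\Delta_{\rm FedGP}^2\le9/n$. The expected squared target gradient at the limit is nevertheless $m/n$.

This does not contradict [1, Theorem 3.3], which assumes a Lipschitz aggregate and contains a coverage factor $C_\epsilon$. It does show that a version of that theorem covering FedGP cannot replace $C_\epsilon$ by a dimension-free constant.

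## 5 Conclusion

In the Gaussian model, the worst-case price of filtering is a factor of the condition number, capped at the target-only risk. Better auto-weighting cannot remove it, because the good models are unreachable. A rule that combines gradients with nonnegative coefficients and $b_t\le1$ can improve on this rate only by sometimes violating (1), as FedDA does.

Our analysis covers full-batch gradients and one projection per source, as in the definition of FedGP in [1]. It does not cover the layerwise projections and local Adam updates used in the experiments there. It also does not cover methods such as PCGrad [10], which modify a conflicting gradient instead of discarding it.

## A Supplementary Theoretical Results

### A.1 Proof of Lemma 2.3

Let $\bar\beta=N^{-1}\sum_i\beta_i$. A FedGP step has
$$b=\mu(1-\bar\beta),\qquad v=\frac\mu N\sum_i\beta_i\Pi_i.$$
Thus $b\in[0,1]$, and $v$ is a nonnegative combination of source gradients. Since $\langle\Pi_i,\widehat g\rangle=\|\Pi_i\|^2$, the Cauchy–Schwarz inequality gives
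$$\|v\|^2\le\mu^2\bar\beta\cdot\frac1N\sum_i\beta_i\|\Pi_i\|^2=\mu\bar\beta\,\langle v,\widehat g\rangle.$$
Finally, $\mu\bar\beta\le1-\mu+\mu\bar\beta=1-b$ and $\langle v,\widehat g\rangle\ge0$. ∎

### A.2 An Invariant of Filtered Sequences

Work in instance (2). Write $x=(X,\zeta/\sqrt\lambda)$, and set
$$c=\langle X,\omega\rangle,\qquad D=\|X\|,\qquad Q(w)=\langle w,w-X\rangle.$$
The gradients are $g_S=(w,\sqrt\lambda\,y)$ and $\widehat g=(w-X,\sqrt\lambda(y-\zeta))$. Therefore
$$\langle g_S,\widehat g\rangle=Q(w)+\lambda y(y-\zeta).\tag{4}$$

The following lemma is deterministic. It says that the fast block can forget its starting point only by approaching the noisy mean $X$, and that the slow coordinate forgets more slowly still.

**Lemma A.1.** *Suppose that $\rho>0$ satisfies*
$$r\ge\rho,\qquad c\ge5\rho,\qquad \lambda y_0(y_0-\zeta)\le\rho^2.$$
*Then every point of every filtered sequence can be written as*
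$$w=\alpha r\omega+\gamma X,\qquad y=\alpha'y_0+\gamma'\zeta,$$
*with nonnegative coefficients satisfying $\alpha+\gamma\le1$, $\alpha'+\gamma'\le1$, and*
$$\alpha r+\gamma D\ge\rho,\tag{5}$$
$$1-\gamma\le\max\Big\{\frac{2r\alpha}{\rho},\ \frac{3\rho}{2D}\Big\},\tag{6}$$
$$\alpha'\ge\alpha^\lambda.\tag{7}$$

*Proof.* Note that $D\ge c\ge5\rho$. We use induction on the number of steps. Initially $\alpha=\alpha'=1$ and $\gamma=\gamma'=0$, and all claims hold.

Consider a step $(b,v)$. If $v=0$, put $h=0$. Otherwise (1) forces $b<1$. Since the sources coincide, we can then write $v=(1-b)h\,g_S$ with
$$h>0,\qquad h\|g_S\|^2\le\langle g_S,\widehat g\rangle.$$
In both cases the fast block moves in two stages:
$$\widetilde w=(1-h)w,\qquad w^+=(1-b)\widetilde w+bX.$$
Put $\widetilde\alpha=(1-h)\alpha$ and $\widetilde\gamma=(1-h)\gamma$. The first stage changes nothing if $h=0$, so assume $h>0$ in Steps 1 and 2.

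*Step 1: the first stage preserves (5).* The number $y$ lies in the convex hull of $0$, $\zeta$ and $y_0$. The convex function $u\mapsto\lambda u(u-\zeta)$ is at most $\rho^2$ at these three points. By (4),
$$h\|w\|^2\le Q(w)+\rho^2.\tag{8}$$

Let $L=\alpha r+\gamma D\ge\rho$. The angle between $\omega$ and $X$ is acute, so $L/\sqrt2\le\|w\|\le L$. Also,
$$\langle w,X\rangle=\alpha rc+\gamma D^2\ge cL\ge c\|w\|.$$
Rearranging (8) gives
$$(1-h)\|w\|\ \ge\ \frac{\langle w,X\rangle-\rho^2}{\|w\|}\ \ge\ c-\sqrt2\rho\ >\ \rho.$$
Thus $h<1$, so $\widetilde\alpha$ and $\widetilde\gamma$ are nonnegative with sum at most $1$. They satisfy (5), because $\widetilde\alpha r+\widetilde\gamma D\ge\|\widetilde w\|>\rho$.

*Step 2: the first stage preserves (6).* By (8),
$$Q(\widetilde w)=(1-h)\big(Q(w)-h\|w\|^2\big)\ge-\rho^2.\tag{9}$$
Put $p=\widetilde\alpha r$. If $p\ge\rho/2$, the first term of the maximum in (6) is at least $1$, and we are done.

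Suppose instead that $p<\rho/2$. Then $\widetilde\gamma D>\rho/2$ by Step 1. Expanding $Q$ gives
$$Q(\widetilde w)=p^2+(2\widetilde\gamma-1)pc-\widetilde\gamma(1-\widetilde\gamma)D^2.$$
If $\widetilde\gamma\le1/2$, this is less than $\rho^2/4-\rho D/4\le-\rho^2$, contradicting (9). Hence $\widetilde\gamma>1/2$, and (9) yields
$$\frac{(1-\widetilde\gamma)D^2}{2}\ \le\ \rho^2+\frac{\rho^2}4+\frac{\rho c}2\ \le\ \frac{3\rho D}4.$$
So $1-\widetilde\gamma\le3\rho/(2D)$, as required.

*Step 3: the second stage preserves (5) and (6).* The new coefficients satisfy
$$\alpha^+=(1-b)\widetilde\alpha,\qquad 1-\gamma^+=(1-b)(1-\widetilde\gamma).$$
They are nonnegative with sum at most $1$. Both $\alpha$ and $1-\gamma$ are multiplied by the same factor in $[0,1]$, which preserves (6). The left side of (5) becomes a convex combination of its previous value and $D$, which preserves (5).

*Step 4: the slow coordinate.* Let $q=1-(1-b)(1-h)\in[b,1]$. Then $\alpha^+=(1-q)\alpha$ and
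$$y^+=(1-\lambda q)y+\lambda b\,\zeta.$$
The new slow coefficients are nonnegative, with sum at most $1-\lambda q+\lambda b\le1$. Since $0<\lambda\le1$, concavity gives $(1-q)^\lambda\le1-\lambda q$. Therefore
$$(\alpha')^+=(1-\lambda q)\alpha'\ge(1-q)^\lambda\alpha^\lambda=(\alpha^+)^\lambda.$$
This proves (7) and completes the induction. ∎

To apply the lemma, let $A=\|X-c\omega\|$. The variables
$$c\sim\mathcal N(d,1/n),\qquad \zeta\sim\mathcal N(0,1/n),\qquad nA^2\sim\chi^2_{m-2}$$
are independent. Dropping the component of the error along $\omega$, every point represented as in Lemma A.1 satisfies
$$R(\theta)\ge\gamma^2A^2+y^2.\tag{10}$$

### A.3 Proof of Theorem 3.1

Consider the event
$$c\ge d+n^{-1/2}=5\rho,\qquad \zeta\ge0,\qquad nA^2\ge(m-2)/2.$$
For $k\ge1$, the Paley–Zygmund inequality gives
$$\Pr(\chi_k^2\ge k/2)\ge\frac14\cdot\frac{k^2}{k^2+2k}\ge\frac1{12}.$$
The event therefore has probability at least $\Phi(-1)/24>1/160$. On it, $\lambda y_0(y_0-\zeta)\le\lambda y_0^2=\rho^2$, so Lemma A.1 applies.

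Take any reachable point. If $\gamma\ge1/2$, then (10) gives
$$R(\theta)\ge\frac{m-2}{8n}\ge\frac m{24n}.$$
If $\gamma<1/2$, then $1-\gamma>1/2>3\rho/(2D)$. So (6) forces $\alpha>\rho/(4r)\ge e^{-\kappa}/4$, and (7) gives $\alpha'\ge1/(4e)$. Since $\zeta\ge0$, we have $y\ge y_0/(4e)$, and hence
$$R(\theta)\ge\frac{\kappa\rho^2}{16e^2}\ge\frac{\kappa(d^2+1/n)}{3000}.$$
These two cases cover all filtered sequences and all times simultaneously. ∎

### A.4 Proofs of Theorem 3.2 and Corollary 3.3

*Proof of Theorem 3.2.* Let $\delta=\varepsilon/3$. The assumption $y_0^2\ll\kappa/n$ means that $\rho\sqrt n\to0$. Since $\Phi$ is Lipschitz,
$$\Pr(c\ge5\rho)=\Phi(d\sqrt n-5\rho\sqrt n)=\Phi(d\sqrt n)-o(1).$$
With probability tending to one, we also have
$$|\zeta|\le\sqrt{m/n},\qquad A^2\ge(1-\delta)m/n.$$

Work on the intersection of these events, with $m$ large. Then $|\zeta|\le|y_0|$, so $\lambda y_0(y_0-\zeta)\le2\lambda y_0^2=\rho^2$ and Lemma A.1 applies. Moreover, $3\rho/(2D)\le3\rho/(2A)<\delta$.

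If a reachable point has $\gamma\ge1-\delta$, then (10) gives
$$R(\theta)\ge(1-\delta)^3m/n\ge(1-\varepsilon)m/n.$$
Otherwise (6) forces $\alpha>\delta\rho/(2r)\ge\delta e^{-\kappa}/2$, so $\alpha'\ge\delta/(2e)$ by (7). Because $y_0^2\gg m/n$, for all large $m$ we have
$$|y|\ge\frac{\delta|y_0|}{2e}-|\zeta|\ge\sqrt{m/n}.$$
Thus $R(\theta)\ge m/n$ in this case. This proves the probability bound. The expectation bound follows because $\varepsilon$ is arbitrary. ∎

*Proof of Corollary 3.3.* Translate $s=\theta^*$ to the origin and condition on $\theta^0$. We obtain instance (2) with $d=0$, where $\omega$ is the direction of the initial fast block.

We have $y_0=\nu U/\sqrt\kappa$, where $U$ is normal with variance $1$ and mean in $[-1,1]$. Both $|U|$ and $1/|U|$ are bounded in probability. The assumptions therefore give
$$ny_0^2/m\to\infty,\qquad ny_0^2/\kappa\to0$$
in probability. Also $r/(\nu\sqrt m)\to1$ in probability, and $\rho=\sqrt2\,\nu|U|/\kappa$. Thus $r/\rho$ is of order $\kappa\sqrt m$ in probability. Since $\kappa\gg m$, it lies in $[1,e^\kappa]$ with probability tending to one.

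Hence there are sets of starting points, with probability tending to one, on which the hypotheses of Theorem 3.2 hold uniformly. Apply that theorem conditionally on the starting point, and use $\Phi(0)=1/2$. ∎

### A.5 Proof of Theorem 3.4

Write $P=P_{V^\perp}$, $u_t=\theta^t-x=\widehat g(\theta^t)$ and $p_t=\prod_{j<t}(1-b_j)$. Fine-tuning gives $\phi^t=x+p_tu_0$.

Every $v_t$ lies in $V^\perp$, so $P_Vu_t=p_tP_Vu_0$. Hence $\theta^t$ and $\phi^t$ have the same component in $V$. On the complement, (1) gives
$$
\begin{aligned}
\|Pu_{t+1}\|^2&=(1-b_t)^2\|Pu_t\|^2-2(1-b_t)\langle v_t,u_t\rangle+\|v_t\|^2\\
&\le(1-b_t)^2\|Pu_t\|^2.
\end{aligned}
$$
In particular, $\|u_t\|\le p_t\|u_0\|$. This proves the convergence to $x$ used in Section 4.2.

Let $\xi=P(x-\theta^*)$. Since $\theta^0-\theta^*\in V$, we have $Pu_0=-\xi$. Therefore
$$\|P(\theta^t-\theta^*)\|=\|\xi+Pu_t\|\ge(1-p_t)\|\xi\|=\|P(\phi^t-\theta^*)\|.$$
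Adding the squared errors in the two components proves $R(\theta^t)\ge R(\phi^t)$.

Now let $\dim V=1$. Denote the coordinates of $\theta^0-\theta^*$ and $x-\theta^*$ along $V$ by $y_0$ and $\zeta$. Every $\phi^t$ lies on the line through $\theta^0$ and $x$. Computing the squared distance from $\theta^*$ to this line gives
$$R_{\rm fil}\ge\frac{y_0^2\|\xi\|^2}{(y_0-\zeta)^2+\|\xi\|^2}.$$
In probability, $n\|\xi\|^2/m\to1$, $\zeta/y_0\to0$ and $\|\xi\|/|y_0|\to0$. The second claim follows. ∎

### A.6 Proof of Theorem 4.1

Until the schedule stops, its update is exactly $\theta^{t+1}=\theta^t-g_S(\theta^t)/2$. Hence
$$g_S(\theta^t)=(I-H/2)^tg_S(\theta^0).$$
Since $H$ has at most two eigenvalues, these vectors lie in a deterministic subspace $W$ of dimension at most two. Let $Z=\|P_WH(x-\theta^*)\|$. The vector $H(x-\theta^*)$ is centered with covariance $H/n\preceq I/n$, so $\mathbb EZ^2\le2/n$.

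If the schedule never stops, or stops with $g_S=0$, then $\theta^\infty=s$. Otherwise put $u=g_S/\|g_S\|\in W$ at the stopping point. The stopping condition gives
$$\tfrac12\|g_S\|<\langle u,g_S-\widehat g\rangle=\langle u,H(x-s)\rangle\le d+Z.$$
Since $\|\theta-s\|_H\le\sqrt\kappa\,\|g_S(\theta)\|$, in every case
$$\sqrt{R(\theta^\infty)}\le d+2\sqrt\kappa\,(d+Z).$$
Minkowski's inequality yields $\sqrt{\mathbb ER(\theta^\infty)}\le3\sqrt\kappa\,(d+n^{-1/2})$, which implies the stated bound.

FedGP with all weights $0$ and step size $1$ converges to $x$, whose expected risk is $m/n$. Choosing the schedule with the smaller bound gives risk at most $\min\{m/n,18\kappa(d^2+1/n)\}$. By Lemma 2.3 and continuity of $R$, the risk of any iterate or limit of an allowed FedGP schedule is at least $R_{\rm fil}$. Theorem 3.1 supplies the matching lower bound. ∎

### A.7 Proofs of Propositions 4.2 and 4.3

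*Proof of Proposition 4.2.* Fix $\theta$, and let $\Pi$ be the projection onto the ray generated by $g_S(\theta)$. The ray contains $g_S$, so
$$\|\Pi(g_T)-g_T\|\le\|g_S-g_T\|.$$
Let $u$ be the unit direction of the ray, with $u=0$ if $g_S=0$. Then
$$\|\Pi(\widehat g)-\Pi(g_T)\|\le|\langle u,\widehat g-g_T\rangle|,$$
and the right side has second moment $u^\top Hu/n\le1/n$. The error of FedGP is
$$(1-\beta)(\widehat g-g_T)+\beta\big(\Pi(\widehat g)-\Pi(g_T)\big)+\beta\big(\Pi(g_T)-g_T\big).$$
Apply Minkowski's inequality jointly over the sample and $\theta\sim\pi$. ∎

*Proof of Proposition 4.3.* Neither $\widehat g^{\,j}-\widehat g$ nor $g_S-\widehat g$ depends on $\theta$. Thus $\widehat\beta$ is the same in every round, and the aggregate equals $H(\theta-\bar\theta)$, where
$$\bar\theta=s+(1-\widehat\beta)(x-s).$$
The iterates therefore converge to $\bar\theta$.

Put $\eta=H(x-\theta^*)$, $\sigma^2=\operatorname{tr}(H)/n$ and $G=\|H(x-s)\|\le d+\|\eta\|$. The variable $\|\eta\|^2$ has mean $\sigma^2$ and variance $2\operatorname{tr}(H^2)/n^2\le2\sigma^2/n$. By the usual orthogonal decomposition of a Gaussian sample, $\widehat\sigma^2$ is distributed as an average of $B-1$ independent copies of $\|\eta\|^2$. For $Y\in\{\|\eta\|,\widehat\sigma\}$, it follows that
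$$\mathbb E(Y-\sigma)^2\le\frac{\mathbb E(Y^2-\sigma^2)^2}{\sigma^2}\le\frac2n.$$

Next,
$$(1-\widehat\beta)G=\frac{(G^2-\widehat\sigma^2)_+}{G}\le2(G-\widehat\sigma)_+\le2d+2\big|\|\eta\|-\sigma\big|+2|\widehat\sigma-\sigma|.$$
Separating the last coordinate gives $\|x-s\|_H\le G+\sqrt\lambda\,|x_m-s_m|$. Hence
$$\sqrt{R(\bar\theta)}\le d+(1-\widehat\beta)G+\sqrt\lambda\,|x_m-s_m|.$$
The last term has root mean square at most $d+n^{-1/2}$. By Minkowski's inequality,
$$\sqrt{\mathbb ER(\bar\theta)}\le4d+(4\sqrt2+1)n^{-1/2}\le4d+7n^{-1/2}.$$
The Cauchy–Schwarz inequality now gives $\mathbb ER(\bar\theta)\le65(d^2+1/n)$. ∎
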